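# A sharp threshold for filtering at bounded cost, and the necessity of multiplicative drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative drift conditions are sufficient for several stability properties of particle filters. It is shown that such a condition is also necessary, and not only for particle filters. We attach to any Markov signal a number $r\in[0,1]$, the rate at which it can remain in rare sets, and consider likelihoods whose values lie within a factor $K$ of each other. If $Kr>1$ and the signal has no atoms, no algorithm making a bounded number of likelihood evaluations per step is consistent uniformly in time. For stationary signals, a single filter probability at time $n$ then costs at least $n^{2-o(1)}$ evaluations along a subsequence, and the exponent $2$ is sharp. If $Kr<1$ and the signal is strongly mixing, the bootstrap filter converges uniformly in time. For stationary signals with a continuous positive transition density, $\log(1/r)$ is the best rate in a multiplicative drift inequality, and the time-uniform minimax error jumps at $Kr=1$ from order $N^{-1/2}$ to order $1$.

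## 1. Introduction

A filter which runs online should keep its accuracy without a growing cost per observation. For particle filters on noncompact spaces, guarantees in this direction usually rest on Lyapunov conditions. Whiteley (2013) used a multiplicative drift condition to bound the asymptotic variance uniformly in time, and the relative variance of the normalizing constant linearly in time. When imposed on the signal, that condition is stronger than geometric ergodicity. This leaves two questions. Is a condition of such strength really needed? And when it fails, would a better proposal, a better resampling scheme or a different method succeed?

We answer both questions for likelihoods which are bounded above and below. There is a threshold for their oscillation, determined by the signal. Below it, the plain bootstrap filter converges uniformly in time. Above it, no algorithm of bounded cost does, even if only likelihood evaluations are charged for. For stationary signals with continuous positive densities, the threshold is infinite exactly when a multiplicative drift inequality holds. Multiplicative drift thus describes when the filtering problem itself is tractable.

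The main contribution is the lower bound. From any signal above the threshold, we construct likelihoods which bring a family of extremely rare paths into balance with the ordinary ones. A change in the likelihoods too small to detect then changes the filter by a constant. The main restriction is that the results are worst-case over measurable likelihoods, so algorithms which exploit smoothness or a known analytic form are not ruled out. The critical case $Kr=1$ is not decided.

Section 2 gives the setting and discusses earlier work. Section 3 states the main theorems and applies them to some signal models. Section 4 contains the underlying results on Feynman–Kac formulas, and Section 5 the remaining proofs.

## 2. Setting

### 2.1. Hidden Markov models and filtering

The signal $(X_n;n\ge0)$ is a Markov chain on a Polish space $\mathsf X$, with initial law $\mu$ and kernels $(M_n;n\ge1)$. Write $\mu_n$ for the law of $X_n$ and $M_{p,n}=M_{p+1}\cdots M_n$. The signal is *stationary* if $M_n=M$ and $\mu M=\mu$.

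Given the signal, the observations are independent and $Y_n$ has density $g_n(X_n,\cdot)$. A record $(y_n)$ enters only through the potentials $G_n\propto g_n(\cdot,y_n)$. The prediction filter $\eta_n$ is defined by
$$
\gamma_n(\varphi)=\mathbb E\Big[\varphi(X_n)\prod_{k<n}G_k(X_k)\Big],\qquad Z_n=\gamma_n(1),\qquad \eta_n=\gamma_n/Z_n .
$$
Let $\mathcal G_K$ be the set of sequences $G=(G_n)$ of measurable functions $\mathsf X\to[1,K]$. Up to constant factors, these are the likelihoods for which no observation favors one state over another by more than a factor $K$. A *test function* is a measurable $\varphi:\mathsf X\to[0,1]$.

### 2.2. Filtering algorithms and their cost

The bootstrap filter starts with $N$ independent draws from $\mu$. At step $n$ it makes $N$ conditionally independent draws from $\eta_{n-1}^N(G_{n-1}M_n(\cdot))/\eta^N_{n-1}(G_{n-1})$, where $\eta_n^N$ denotes the empirical measure at time $n$. It also reports $Z_n^N=\prod_{k<n}\eta_k^N(G_k)$.

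A general *algorithm* knows the law of the signal, $K$ and the test functions. It has unlimited memory, computing power and randomness. It learns about $G$ only by *evaluations*: it names a pair $(k,x)$ and is told $G_k(x)$. Each pair and each output is a measurable function of a random seed and the earlier answers.

An algorithm is *online with budget $N$* if at step $n$ it makes at most $N$ evaluations of $G_0,\dots,G_{n-1}$ and then reports a number $\hat\eta_n$. This includes particle filters with any proposal and resampling scheme, as well as grid and quadrature filters, provided they use the likelihood only through its values. The time-uniform minimax error is
$$
\mathcal E_N(K)=\sup_{(\varphi_n)}\ \inf_{\text{budget }N}\ \sup_{G\in\mathcal G_K}\ \sup_{n\ge0}\ \mathbb E|\hat\eta_n-\eta_n(\varphi_n)| .
$$
We also consider algorithms designed for one time $n$, with no online constraint. Let $\mathcal C_n(K,\varepsilon,\varphi)$ be the least $T$ such that some algorithm making at most $T$ evaluations has $\mathbb E|\hat\eta_n-\eta_n(\varphi)|\le\varepsilon$ for all $G\in\mathcal G_K$.

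### 2.3. Existing stability results and lower bounds

Del Moral and Guionnet (2001) proved time-uniform convergence of the bootstrap filter under two-sided bounds on the likelihood and on the signal kernel. Whiteley (2013) and Whiteley, Kantas and Jasra (2012) obtained variance bounds under multiplicative drift. Douc, Moulines and Olsson (2014) proved tightness of asymptotic variances for stationary observations, and van Handel (2009) proved time-average consistency for observations generated by the model.

For time-homogeneous models with unbounded log-potentials, Caffarel, Del Moral and de Montella (2024) gave time-uniform error bounds under Lyapunov conditions. Del Moral, Gerber and Jasra (2026) reached the rate $N^{-1/2}$. Del Moral and Gerber (2026) treat confining potentials, with bounds that grow logarithmically in the horizon. The closest precedent for our upper bound is Champagnat and Villemonais (2018). They obtain a polynomial rate for homogeneous Fleming–Viot systems when a drift rate exceeds the maximal killing rate, which is the analogue of $Kr<1$. They also assume small sets and a Harnack-type inequality.

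All of these are sufficient conditions. The negative results of Bickel, Li and Bengtsson (2008), Caffarel, Del Moral and de Montella (2024) and Gerber (2025) concern particular algorithms. We know of no published converse to a drift theorem which applies to all algorithms.

Several of our tools are borrowed. The $h$-functions and entrance decompositions are as in Whiteley (2013). The number $r$ is a relative of the essential spectral radius, whose link with Lyapunov functions is developed by Wu (2004); see also Kontoyiannis and Meyn (2005). Lemma 2 uses a probabilistic form of the lemma of Pliss (1972). Lemma 3 combines the averaging method of Bakhvalov (1959) with Le Cam's two-point argument.

## 3. Summary and application of the results

For $\delta>0$ and $m\ge1$, let
$$
R_\delta(m)=\sup\ \mathbb P(X_k\in A_k\text{ for } s\le k<s+m),
$$
where the supremum is over $s\ge0$ and Borel sets with $\mu_k(A_k)\le\delta$. Put $R_\delta(0)=1$. The *persistence rate* of the signal is
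$$
r=\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}R_\delta(m)^{1/m}\in[0,1].
$$
We use the following assumptions.

- **(A1)** No $\mu_n$ has an atom.
- **(A2)** The signal is strongly mixing: $\alpha(m):=\sup_{n,B}\mu_n(|M_{n,n+m}1_B-\mu_{n+m}(B)|)\to0$.
- **(A3)** The signal is stationary, $\mathsf X=\mathbb R^d$, and $M$ has a jointly continuous, strictly positive Lebesgue density.

Assumption (A2) holds for every aperiodic positive Harris chain with any initial law. Assumption (A3) implies (A1) and (A2).

**Theorem 1.** *Let $K>1$.*

*(a) Assume (A1) and $Kr>1$. Then $\inf_N\mathcal E_N(K)>0$. If the signal is stationary, there are $\varepsilon>0$ and a Borel set $B$ such that*
$$
\limsup_{n\to\infty}\frac{\log\mathcal C_n(K,\varepsilon,1_B)}{\log n}\ge2 .
$$

*(b) Assume (A2) and $Kr<1$. Then $\sup_{n,\varphi}\mathcal C_n(K,\varepsilon,\varphi)<\infty$ for every $\varepsilon>0$. For each $q\in(1,2]$ with $K^qr<1$, there is $C<\infty$ such that the bootstrap filter satisfies*
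$$
\sup_{G\in\mathcal G_K}\ \sup_{n,\varphi}\ \mathbb E|\eta_n^N(\varphi)-\eta_n(\varphi)|\le CN^{-(1-1/q)} . \tag{1}
$$

*(c) Assume (A3) and $Kr<1$, and that the $X_n$ are not independent. Then $cN^{-1/2}\le\mathcal E_N(K)\le CN^{-1/2}$ for some $0<c\le C<\infty$.*

Under (A3), call $(V,W)$ a *drift pair* if $V:\mathsf X\to[0,\infty]$, $\mu(e^V)<\infty$, $W:\mathsf X\to\mathbb R$ is bounded below, and
$$
M(e^V)\le e^{V-W}.
$$
Whiteley's condition, applied to the signal kernel, gives the special case $W=\delta V-b$. It is the general form which turns out to be necessary.

**Theorem 2.** *Under (A3),*
$$
\log\frac1r=\sup_{(V,W)}\ \liminf_{|x|\to\infty}W(x),
$$
*where the supremum is over drift pairs. If $r=0$, the supremum is attained.*

**Corollary 1.** *Under (A3), the following are equivalent.*

1. *There is a drift pair with $W(x)\to\infty$ as $|x|\to\infty$.*
2. *For every $K$, $\mathcal E_N(K)\to0$.*
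3. *For every $K,\varepsilon,\varphi$, there is $a<2$ with $\mathcal C_n(K,\varepsilon,\varphi)=O(n^a)$.*
4. *For every $K$, the bootstrap filter satisfies (1) with rate $N^{-1/2}$.*
5. *For every $K$, the asymptotic variance of $\eta_n^N(\varphi)$ is bounded over $n$, $\varphi$ and $G\in\mathcal G_K$.*
6. *For every $K$, there is $C$ with $\mathbb E[(Z_n^N/Z_n)^2]\le(1+C/N)^n$ for all $n$, $N$ and $G\in\mathcal G_K$.*

Statements 5 and 6 are the two stability properties studied by Whiteley (2013). Statements 2 and 3 refer to no particular algorithm.

### 3.1. A class of signal models with Gaussian noise

Consider
$$
X_{n+1}=X_n+F(X_n)+\zeta_{n+1},
$$
with $F$ continuous and the $\zeta_n$ independent standard normal vectors. In the first two cases below, the displayed drift yields an invariant law which integrates $e^V$, and we take it as $\mu$.

*Strong inward drift.* Suppose $|x|-|x+F(x)|\to\infty$, as in Whiteley (2013, Section 3.1). Taking $V(x)=|x|$ gives $r=0$, so all the statements of Corollary 1 hold.

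*Bounded inward drift.* Suppose $d=1$ and $F(x)\to\mp b$ as $x\to\pm\infty$, with $0<b<\infty$. Then
$$
r=e^{-b^2/2}.
$$
The upper bound follows from $V(x)=b|x|$. For the lower bound, let $b'>b$ and take $L$ large. The signal remains in $[L,\infty)$ as long as the partial sums of $\zeta_k-b'$ are nonnegative. By cyclic permutation, this happens for $m$ steps with probability at least $m^{-1}\mathbb P(\zeta_1+\dots+\zeta_m\ge b'm)=e^{-mb'^2/2+o(m)}$.

This signal is geometrically ergodic. The bootstrap filter is uniformly consistent if $\log K<b^2/2$, and no algorithm of bounded cost is if $\log K>b^2/2$.

*Random walk.* Suppose $d=1$, $F=0$ and $\mu$ is Gaussian. Take $A_k=[-\sqrt m,\sqrt m]$ and $s=\lceil m/\delta^2\rceil$. This gives $\inf_mR_\delta(m)>0$, so $r=1$ and Theorem 1(a) applies for every $K>1$.

### 3.2. Two uniformly ergodic signals

Above the threshold, the cost can be exponential, and it can be nearly quadratic. Fix $\rho\in(0,1)$ with $K\rho>1$. Both signals below are stationary and satisfy $M(x,\cdot)\ge(1-\rho)\mu$, so $M(x,A)\le\rho+\mu(A)$. Both have arbitrarily rare sets in which they stay with probability at least $\rho$ per step. Hence $r=\rho$.

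*Exponential cost.* Let $\mu$ be uniform on $[0,1)$ and $M(x,\cdot)=\rho\delta_x+(1-\rho)\mu$. Divide $B=[0,1/2)$ into $J=\lfloor(K\rho)^n\rfloor$ equal intervals. Let every $G_k$ equal $K$ on one such interval $I$, and $1$ elsewhere.

Then $x_k=\eta_k(I)$ satisfies $1/x_{k+1}\le(1/x_k+K-1)/(K\rho)$, so $x_n\ge c>0$. Since $\eta_n$ is uniform off $I$, we get $\eta_n(B)\ge1/2+c/4$ for large $n$. For $G\equiv1$ the value is $1/2$. An algorithm making at most $J/2$ evaluations misses some $I$ with probability at least $1/2$. Hence $\mathcal C_n(K,\varepsilon,1_B)\ge\lfloor(K\rho)^n\rfloor/2$ for small $\varepsilon$ and large $n$.

*Nearly quadratic cost.* Let $\mathsf X=\mathbb N\times[0,1]$. The first coordinate is kept with probability $\rho$, and is otherwise redrawn from $\nu(i)\propto\exp(-2^i)$. The second is redrawn uniformly at every step.

Paths whose first coordinate exceeds $J$ contribute at most $K^n(n+1)\nu((J,\infty))$ to $\gamma_n$, which is negligible for a suitable $J=O(\log n)$. For $i\le J$ and $k<n$, estimate $\int G_k(i,y)\,dy$ from $N$ independent samples. Substitution gives unbiased estimates of the remaining parts of $\gamma_n(\varphi)$ and $\gamma_n(1)$, with relative variance at most $(1+K^2/N)^n-1$. Hence $\mathcal C_n=O(n^2\log n)$, and the exponent $2$ in Theorem 1(a) cannot be improved.

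## 4. Sensitivity and stability of Feynman–Kac formulas

### 4.1. Definitions

For $G\in\mathcal G_K$ put $\lambda_n=\eta_n(G_n)\in[1,K]$ and
$$
\bar Q_n=\lambda_{n-1}^{-1}G_{n-1}M_n,\qquad \bar Q_{p,n}=\bar Q_{p+1}\cdots\bar Q_n,\qquad h_{p,n}=\bar Q_{p,n}1 .
$$
Thus $\eta_p\bar Q_{p,n}=\eta_n$ and $K^{-1}M_n\le\bar Q_n\le KM_n$. When $n$ and $\varphi$ are given, write
$$
w_p=\bar Q_{p,n}(\varphi-\eta_n(\varphi)).
$$
The asymptotic variance of $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ is $\sigma_n^2(\varphi)=\sum_{p\le n}\eta_p(w_p^2)$ [Del Moral (2004), Proposition 9.4.2].

Given times $s<n$ and sets $B_s,\dots,B_{n-1}$, let $\gamma_k^\kappa$ and $\eta_k^\kappa$ correspond to the potentials which equal $\kappa$ on $B_k$ for $s\le k<n$, and equal $1$ otherwise.

### 4.2. Lower bounds

The first lemma shows that the sets in the definition of $r$ can be taken almost exponentially rare.

**Lemma 1.** *Let $0<\rho<r$ and $\beta\in(0,1)$. For infinitely many $m$ there are $s$ and sets $A_s,\dots,A_{s+m}$ with $\mu_k(A_k)\le e^{-m^\beta}$ and*
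$$
\mathbb P(X_k\in A_k\text{ for }s\le k\le s+m)\ge\rho^m . \tag{2}
$$
*For a stationary signal one may take $s=0$.*

Rewarding the whole of each $A_k$ would make the normalizing constant exponentially large, and the ordinary paths would become irrelevant. The next lemma prunes the sets, so that rare and ordinary paths have comparable weight at a time when the filter can tell them apart.

**Lemma 2.** *Let $0<\rho\le1$ and $\kappa\rho>1$. There are positive constants $c_1,C_1,m_1$, depending only on $\kappa$ and $\rho$, with the following property. If (2) holds with $m\ge m_1$, then there are $n\in(s,s+m]$ and sets $B_k\subset A_k$, $s\le k<n$, such that*
$$
\gamma_n^\kappa(A_n)\ge c_1,\qquad\gamma_n^\kappa(1)\le C_1 .
$$

Both lemmas are proved in Section 5. They give a sensitivity theorem which needs no assumption on the signal beyond $Kr>1$.

**Theorem 3.** *Suppose $Kr>1$. There are $\kappa\in(1,K)$ and $c,C>0$ such that the following holds for each $\beta\in(0,1)$ and infinitely many $m$. There are times $s<n\le s+m$, sets $B_s,\dots,B_{n-1}$ and $A$, and $\kappa'\in[1,\kappa)$, with*
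$$
\mu_n(A)\le e^{-m^\beta},\qquad \log(\kappa/\kappa')\le Cm^{-\beta},
$$
$$
\eta_n^\kappa(A)\ge c,\qquad \eta_n^{\kappa'}(B)\le\mu_n(B)+c/4\quad\text{for all Borel }B. \tag{3}
$$
*For a stationary signal one may take $s=0$.*

*Proof.* Choose $\kappa<K$ and $\rho<r$ with $\kappa\rho>1$. Apply Lemmas 1 and 2, and put $A=A_n$ and $c=c_1/C_1$. This gives the first inequality in (3).

Let $S=\sum_{s\le k<n}1_{B_k}(X_k)$. Then $\mathbb E\kappa^S\le C_1$ and $\mathbb P(S\ge1)\le me^{-m^\beta}$. Choose $t>0$ with $C_1e^{-t}\le c/8$, and set
$$
\ell=\frac{m^\beta}{2\log\kappa},\qquad\kappa'=\kappa e^{-t/\ell}.
$$
For large $m$ we have $\kappa'\ge1$. Separating $1\le S\le\ell$ from $S>\ell$ gives, again for large $m$,
$$
\gamma_n^{\kappa'}(1)-1\le\kappa^\ell\,\mathbb P(S\ge1)+e^{-t}\,\mathbb E\kappa^S\le me^{-m^\beta/2}+c/8\le c/4 .
$$
Since $\gamma_n^{\kappa'}\ge\mu_n$, it follows that $\eta_n^{\kappa'}(B)\le\gamma_n^{\kappa'}(B)\le\mu_n(B)+c/4$. ∎

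The next lemma, also proved in Section 5, converts sensitivity into cost.

**Lemma 3.** *Assume (A1). Let $B_s,\dots,B_{n-1}$ be given, and suppose that $1\le\kappa'<\kappa<K$ and*
$$
2T(\kappa-\kappa')^2\le(\kappa-1)(K-\kappa).
$$
*Then every algorithm which evaluates $G_s,\dots,G_{n-1}$ at most $T$ times in total satisfies*
$$
\sup_{G\in\mathcal G_K}\mathbb E|\hat\eta_n-\eta_n(\varphi)|\ge\tfrac14|\eta_n^\kappa(\varphi)-\eta_n^{\kappa'}(\varphi)| .
$$

*Proof of Theorem 1(a).* In Theorem 3, let $B\supset A$ satisfy $\mu_n(B)\le c/4$. By Lemma 3 there is $c'>0$, independent of $m$ and $\beta$, such that $c'm^{2\beta}$ evaluations of $G_s,\dots,G_{n-1}$ leave a worst-case error of at least $c/8$ for $\eta_n(B)$.

An online algorithm can evaluate these potentials only from step $s+1$ onward, hence at most $Nm$ times by step $n$. Taking $\beta=3/4$, $B=A$ and $m$ large gives $\mathcal E_N(K)\ge c/8$.

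For a stationary signal, take $\beta_j\uparrow1$. Choose $m_j$ so large that the corresponding set $A^{(j)}$ has $\mu(A^{(j)})\le2^{-j}c/4$, and put $B=\bigcup_{j\ge1}A^{(j)}$. The corresponding times $n_j\le m_j$ tend to infinity, because $c\le\kappa^{n_j}\mu(A^{(j)})$. Finally, $\mathcal C_{n_j}(K,c/16,1_B)\ge c'n_j^{2\beta_j}$. ∎

### 4.3. Uniform controls and a multiplicative stability theorem

In this and the next subsection, fix $K\ge1$ and $q\in(1,2]$ with $K^qr<1$. Choose $\bar K>K$ and $\rho>r$ with $\bar K^q\rho<1$. Then choose $\delta\in(0,1)$ and $C_0$ with $R_\delta(m)\le C_0\rho^m$ for all $m\ge0$; any smaller $\delta$ also works. Constants $c,C$ may depend on these choices and on the signal, but not on $G$, $\varphi$, $N$ or time. Put
$$
\omega(t)=\delta^{-1}\sum_{i\ge0}\bar K^{qi}\min(C_0\rho^i,t),
$$
so that $\omega(t)\to0$ as $t\to0$.

Call a sequence of sets $(A_k)$ *rare* if $\mu_k(A_k)\le\delta$ for all $k$. For such a sequence define
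$$
\tau_p=\inf\{j\ge0:X_{p+j}\notin A_{p+j}\},\qquad v_p(x)=\mathbb E[\bar K^{\tau_p}\mid X_p=x].
$$
Thus $v_p=1$ off $A_p$ and $v_p=\bar KM_{p+1}v_{p+1}$ on $A_p$. Let $\mathcal V_p$ be the set of all functions $v_p$ obtained in this way. This family replaces a single Lyapunov function.

A *flow* is a sequence of measures of mass at most $1$ with $\nu_0=\mu$ and $\nu_n\le K^q\nu_{n-1}M_n$. The sequences $(\mu_n)$, $(\eta_n)$ and $(\mathbb E\eta_n^N)$ are flows.

**Lemma 4.** *Every flow satisfies $\nu_n(B)\le\omega(\mu_n(B))$ for all $B$, and $\nu_n(v^q)\le C$ for all $v\in\mathcal V_n$.*

**Lemma 5.** *For each $t>0$ there is $\varepsilon>0$ with the following property. If $\mu_k(B_k)\le\varepsilon$ for all $k$, there are functions $u_k$, each bounded above by a member of $\mathcal V_k$, such that*
$$
u_k\ge1_{B_k},\qquad \bar KM_{k+1}u_{k+1}\le u_k+t,\qquad\mu_k(u_k)\le t .
$$
*If the signal is stationary and $B_k$ does not depend on $k$, neither does $u_k$.*

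**Theorem 4.** *Assume (A2). There is $\vartheta\in(0,1)$ such that, for all $G\in\mathcal G_K$, $p\le n$ and test functions $\varphi$, there are $v,v'\in\mathcal V_p$ with*
$$
|w_p|\le C\vartheta^{n-p}v,\qquad h_{p,n}\le Cv' .
$$
*Moreover, for each $\varepsilon>0$ there is $c>0$ such that $\mu_p(h_{p,n}<c)\le\varepsilon$.*

See Section 5 for the proofs. One consequence is that old observations can be discarded. Let $\eta_n^{(s)}$ be the filter obtained on replacing $G_k$ by $1$ for $k<s$. Then Theorem 4 and Lemma 4 give
$$
|\eta_n^{(s)}(\varphi)-\eta_n(\varphi)|=\frac{|\mu_s(w_s)|}{\mu_s(h_{s,n})}\le C\vartheta^{n-s}. \tag{4}
$$

### 4.4. Error and variance bounds

**Proposition 1.** *Under (A2), the bound (1) holds.*

**Proposition 2.** *Under (A2), if $K^2r<1$, then $\mathbb E[(Z_n^N/Z_n)^2]\le(1+C/N)^n$.*

**Proposition 3.** *Under (A3), if $Kr<1$, then $\mathcal E_N(K)\le CN^{-1/2}$.*

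These are proved in Section 5.

*Proof of Theorem 1(b) and (c).* Proposition 1 gives (1). To bound $\mathcal C_n$, apply the bootstrap filter to $\eta_n^{(s)}$ with $s=(n-L)^+$. This takes at most $NL$ evaluations. By (1) and (4), $N$ and $L$ can be chosen independently of $n$ and $\varphi$.

The upper bound in (c) is Proposition 3. For the lower bound, choose $B$ such that $u=M1_B$ is not $\mu$-almost surely constant. Take $s=0$, $n=1$ and $B_0=\{u>\mu(u)\}$. The derivative of $\kappa\mapsto\eta_1^\kappa(B)$ is then bounded away from zero on $[1,K]$. Apply Lemma 3 with $T=N$, $\kappa=(K+1)/2$ and $\kappa-\kappa'=(K-1)/\sqrt{8N}$. ∎

## 5. Proofs and auxiliary results

### Proofs for Section 4.2

*Proof of Lemma 1.* Write $R^*(m)=R_{\exp(-m^\beta)}(m)$. It suffices to show that $\limsup R^*(m)^{1/m}\ge r$. Suppose instead that $R^*(m)\le\rho_0^m$ for all large $m$, where $0<\rho_0<\rho_1<r$.

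Choose $\varepsilon\in(0,1/2)$ with $\rho_0^{1-2\varepsilon}<\rho_1$. Let $I_m$ be the set of integers in $[\varepsilon m,(1-\varepsilon)m]$. We claim that, for every $\delta$ and all large $m$,
$$
R_\delta(m)\le e^{m^\beta}\sum_{j\in I_m}R_\delta(j)R_\delta(m-j)+R^*(|I_m|). \tag{5}
$$
Let $E$ be an event in the definition of $R_\delta(m)$. Let $E_j$ be the event that its first $j$ constraints hold, the last of which is at time $k_j=s+j-1$. By Markov's inequality, the set
$$
D_j=\{x:\mathbb P(E_j\mid X_{k_j}=x)>e^{m^\beta}R_\delta(j)\}
$$
has $\mu_{k_j}(D_j)\le e^{-m^\beta}$. Past and future are independent given $X_{k_j}$, so
$$
\mathbb P(E,\ X_{k_j}\notin D_j)\le e^{m^\beta}R_\delta(j)R_\delta(m-j).
$$
The event that $X_{k_j}\in D_j$ for every $j\in I_m$ has probability at most $R^*(|I_m|)$. This proves (5).

Put $g=\varepsilon^\beta+(1-\varepsilon)^\beta-1>0$ and $t(m)=\rho_1^m\exp(-2m^\beta/g)$. By concavity of $x^\beta$, we have $t(j)t(m-j)\le e^{-2m^\beta}t(m)$ for $j\in I_m$. If $R_\delta(j)\le t(j)$ for $1\le j<m$, then (5) gives
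$$
R_\delta(m)\le me^{-m^\beta}t(m)+\rho_0^{(1-2\varepsilon)m-1}\le t(m),
$$
provided $m\ge m_0$, where $m_0$ does not depend on $\delta$. For $1\le m<m_0$ we have $R_\delta(m)\le\delta\le t(m)$ once $\delta$ is small. By induction $R_\delta(m)\le\rho_1^m$ for all $m$, contradicting $\rho_1<r$. ∎

*Proof of Lemma 2.* Relabel time so that $s=0$, and put $a=\frac12\log(\kappa\rho)$ and $m_1=2/a$. Let $E$ be the event in (2) and $\mathbb Q=\mathbb P(\cdot\mid E)$. Define
$$
b_k(x)=\mathbb P(X_j\in A_j\text{ for }k\le j\le m\mid X_k=x).
$$
Under $\mathbb Q$, the signal up to time $m$ is Markov, with initial law $b_0\mu_0/\mathbb P(E)$ and kernels $M_{k+1}(x,dy)\,b_{k+1}(y)/b_k(x)$.

Set $L_k=\kappa^k\mathbb P(E)/b_k(X_k)$. For $\psi\ge0$,
$$
\mathbb E_{\mathbb Q}[L_0\psi(X_0)]\le\mu_0(\psi),\qquad
\mathbb E_{\mathbb Q}\Big[\frac{L_{k+1}}{L_k}\psi(X_{k+1})\,\Big|\,X_0,\dots,X_k\Big]\le\kappa M_{k+1}\psi(X_k). \tag{6}
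$$
Also $L_m=\kappa^m\mathbb P(E)\ge e^{2am}$, $\mathbb Q$-almost surely.

*Step 1: choice of $n$.* Let $U_k=\log L_k-ak$, $U_k^*=\max(0,U_0,\dots,U_k)$ and $F_k=\{U_k=U_k^*\}$. Then
$$
am\le U_m^*\le U_0^*+\sum_{k=1}^m1_{F_k}(U_k-U_{k-1})^+ .
$$
Both $\log^+x$ and $(\log^+x)^2$ are at most $x$. So (6) gives $\mathbb E_{\mathbb Q}U_0^*\le1$ and $\mathbb E_{\mathbb Q}[((U_k-U_{k-1})^+)^2]\le\kappa$. By the Cauchy–Schwarz inequality,
$$
am/2\le am-1\le\sum_{k=1}^m\sqrt{\kappa\,\mathbb Q(F_k)} .
$$
Hence some $n\in[1,m]$ has $\mathbb Q(F_n)\ge a^2/(4\kappa)$. Put $z_k=e^{-a(n-k)}$. On $F_n$,
$$
L_n\ge1,\qquad z_kL_n/L_k\ge1\quad(k<n). \tag{7}
$$

*Step 2: choice of the sets.* We define $B_k$ recursively, writing $\gamma_k=\gamma_k^\kappa$, which depends only on $B_0,\dots,B_{k-1}$. Let $\mathbb Q_k$ be the law of $X_k$ under $\mathbb Q$. Let $f_k$ be the density with respect to $\mathbb Q_k$ of the absolutely continuous part of $\gamma_k$, with $f_k=\infty$ on a $\mathbb Q_k$-null set carrying the singular part. Put
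$$
B_k=A_k\cap\{f_k\le z_k\}.
$$
Then $\gamma_k(B_k)\le z_k$, and so
$$
\gamma_n(1)=1+(\kappa-1)\sum_{k<n}\gamma_k(B_k)\le1+\frac{\kappa-1}{e^a-1}=:C_1 .
$$
Since $\mathbb Q_k(A_k)=1$, the resulting potential satisfies
$$
G_kf_k\ge\min(\kappa f_k,z_k),\qquad\mathbb Q_k\text{-almost everywhere}. \tag{8}
$$

*Step 3: the mass which survives pruning.* Define
$$
H_0=L_0,\qquad H_{k+1}=\min(\kappa H_k,z_k)\,\frac{L_{k+1}}{\kappa L_k}.
$$
We claim that $\gamma_k(\psi)\ge\mathbb E_{\mathbb Q}[H_k\psi(X_k)]$ for all $\psi\ge0$ and $k\le n$. For $k=0$ this is (6). If it holds at $k$, then $f_k(X_k)\ge\mathbb E_{\mathbb Q}[H_k\mid X_k]$. By (8) and concavity of the minimum,
$$
(G_kf_k)(X_k)\ge\mathbb E_{\mathbb Q}[\min(\kappa H_k,z_k)\mid X_k].
$$
Together with (6), this gives
$$
\gamma_{k+1}(\psi)\ge\mathbb Q_k(f_kG_kM_{k+1}\psi)\ge\mathbb E_{\mathbb Q}[\min(\kappa H_k,z_k)M_{k+1}\psi(X_k)]\ge\mathbb E_{\mathbb Q}[H_{k+1}\psi(X_{k+1})],
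$$
which proves the claim.

Solving the recursion for $H_k/L_k$ yields
$$
H_n=\min\Big(L_n,\ \min_{k<n}\frac{z_kL_n}{\kappa L_k}\Big).
$$
By (7), $H_n\ge1/\kappa$ on $F_n$. Therefore $\gamma_n(A_n)\ge\mathbb E_{\mathbb Q}H_n\ge a^2/(4\kappa^2)=:c_1$. ∎

*Proof of Lemma 3.* By (A1), each $B_k$ can be split into finitely many cells of $\mu_k$-measure at most $\varepsilon$. Define a random $G\in\mathcal G_K$ as follows. Independently over cells and times, give each cell the value $K$ with probability $p=(\kappa-1)/(K-1)$, and otherwise the value $1$. Put $G=1$ everywhere else.

By independence over time, $\gamma_n(\varphi)$ has mean $\gamma_n^\kappa(\varphi)$. The weights of two paths are independent unless the paths share a cell at some time. For two independent copies of the signal, this has probability at most $n\varepsilon$. Hence $\gamma_n(\varphi)$ and $\gamma_n(1)$ have variance at most $K^{2n}n\varepsilon$. As $\gamma_n(1)\ge1$,
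$$
\mathbb E|\eta_n(\varphi)-\eta_n^\kappa(\varphi)|\le2K^n\sqrt{n\varepsilon}. \tag{9}
$$
The same holds for the random potentials built with $p'=(\kappa'-1)/(K-1)$.

The output is a fixed function of the seed and of the values of the at most $T$ distinct cells visited, in order of first visit. After padding to length $T$, these values are independent of each other and of the seed, with parameter $p$ or $p'$. The relative entropy per value is at most
$$
\frac{(p-p')^2}{p(1-p)}=\frac{(\kappa-\kappa')^2}{(\kappa-1)(K-\kappa)}.
$$
By Pinsker's inequality, the two laws of $\hat\eta_n$ are within total variation distance $1/2$. Writing $\mathbb E$ and $\mathbb E'$ for the two expectations, we get
$$
\mathbb E|\hat\eta_n-\eta_n^\kappa(\varphi)|+\mathbb E'|\hat\eta_n-\eta_n^{\kappa'}(\varphi)|\ge\tfrac12|\eta_n^\kappa(\varphi)-\eta_n^{\kappa'}(\varphi)| .
$$
By (9), each term on the left is at most the worst-case error plus $2K^n\sqrt{n\varepsilon}$. Let $\varepsilon\to0$. ∎

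### Proofs for Section 4.3

*Proof of Lemma 4.* The sets $D_k=\{d\nu_k/d\mu_k>1/\delta\}$ form a rare sequence. For $u\ge0$,
$$
\nu_k(u)\le\delta^{-1}\mu_k(u)+K^q\nu_{k-1}M_k(1_{D_k}u).
$$
Iterating down to $\nu_0=\mu$ gives
$$
\nu_n(u)\le\delta^{-1}\sum_{i=0}^nK^{qi}\,\mathbb E[u(X_n);\ X_k\in D_k\text{ for }n-i<k\le n].
$$
Taking $u=1_B$ proves the first claim.

For $v\in\mathcal V_n$, Jensen's inequality gives $v(X_n)^q\le\sum_{j\ge0}\bar K^{qj}\mathbb P(\tau_n\ge j\mid X_n)$. By the Markov property, the term with indices $(i,j)$ is the probability of an event which keeps the signal in rare sets for at least $i+j-1$ consecutive times. Hence
$$
\nu_n(v^q)\le\delta^{-1}C_0\sum_{i,j\ge0}\bar K^{q(i+j)}\rho^{i+j-1}<\infty .\qquad∎
$$

*Proof of Lemma 5.* Choose $\varepsilon$ with $\varepsilon+\bar K\omega(\varepsilon)/t\le\delta$. In particular $\omega(\varepsilon)\le t$. Define
$$
u_k^0=1_{B_k},\qquad u_k^{i+1}=\max(1_{B_k},\ \bar KM_{k+1}u_{k+1}^i-t),\qquad A_k^i=\{u_k^i>0\}.
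$$
These increase with $i$. Unfolding the recursion gives
$$
u_k^i(x)\le\sum_{j\ge0}\bar K^j\,\mathbb P(X_l\in A_l^i\text{ for }k\le l<k+j,\ X_{k+j}\in B_{k+j}\mid X_k=x).
$$
If $(A_k^i)_k$ is rare, it follows that $\mu_k(u_k^i)\le\omega(\varepsilon)$ for all $k$. Then $\mu_k(A_k^{i+1})\le\varepsilon+\bar K\omega(\varepsilon)/t\le\delta$. By induction every $(A_k^i)_k$ is rare, and so is the sequence $A_k=\bigcup_iA_k^i$.

The limits $u_k=\lim_iu_k^i$ satisfy the three inequalities, by monotone convergence. If $v_k$ is built from $(A_k)$, induction on $i$ gives $u_k^i\le v_k$. The last assertion is clear from the construction. ∎

*Proof of Theorem 4.*

*Step 1: positivity.* Given $\varepsilon>0$, choose $m\ge1$ with $\alpha(m)\le\varepsilon^2/2$. Since $\bar Q_{k-m,k}\ge K^{-m}M_{k-m,k}$, Markov's inequality shows that for $k\ge m$,
$$
\mu_k(B)\ge\varepsilon\quad\Longrightarrow\quad\mu_{k-m}\big(\bar Q_{k-m,k}1_B<K^{-m}\varepsilon/2\big)\le\varepsilon . \tag{10}
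$$
Take $\varepsilon\le\delta$ with $\omega(\varepsilon)\le1/2$. By Lemma 4, the exceptional set in (10) has $\eta_{k-m}$-measure at most $1/2$. For $k<m$ we have $\eta_k\ge K^{-m}\mu_k$. Hence there is $c_0\in(0,1]$ such that, for every $k$, $\mu_k(B)>\delta$ implies $\eta_k(B)\ge c_0$.

*Step 2: domination.* Let $f_k=\bar Q_{k,n}f_n$ with $f_n$ bounded. Suppose that positive numbers $e_k$ satisfy
$$
e_n\ge\sup|f_n|,\qquad e_k\ge\eta_k(|f_k|),\qquad Ke_{k+1}\le\bar Ke_k .
$$
Put $A_k=\{|f_k|>2e_k/c_0\}$ for $k<n$, and $A_k=\emptyset$ for $k\ge n$. Then $\eta_k(A_k)<c_0$, so $(A_k)$ is rare by Step 1. Since $|f_k|\le KM_{k+1}|f_{k+1}|$, backward induction and Lemma 4 give
$$
|f_k|\le(2/c_0)e_kv_k,\qquad\eta_k(|f_k|^q)\le Ce_k^q . \tag{11}
$$
Taking $f_n=1$ and $e_k=1$ proves the upper bound on $h_{p,n}$.

*Step 3: the lower bound.* Suppose $u\ge0$, $\eta_k(u)\ge1/4$ and $\eta_k(u^q)\le C$. By Hölder's inequality, $\eta_k(u\ge1/8)$ is bounded below. By Lemma 4, so is $\mu_k(u\ge1/8)$. Thus by (10), for every small $\varepsilon$ there are $m$ and $c>0$ such that
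$$
\mu_{k-m}(\bar Q_{k-m,k}u<c)\le\varepsilon\qquad(k\ge m). \tag{12}
$$
Taking $u=h_{k,n}$ proves the last assertion of the theorem when $n-p\ge m$. Otherwise $h_{p,n}\ge K^{-m}$.

*Step 4: contraction.* Put $d_k=\eta_k(|w_k|)$, $e_n=1$ and $e_k=\max(d_k,(K/\bar K)e_{k+1})$. Both sequences are nondecreasing in $k$, and (11) applies with $f_k=w_k$. Fix $\varepsilon$ in (12) with $\omega(\varepsilon)\le1/3$, and let $m\le k\le n$.

If $d_k\le e_k/2$, then $d_{k-m}\le e_k/2$. Otherwise, since $\eta_k(w_k)=0$, (12) applies to both $w_k^+/e_k$ and $w_k^-/e_k$. Their images under $\bar Q_{k-m,k}$ are then both at least $c$ on a set of $\eta_{k-m}$-measure at least $1/3$. Hence
$$
d_k-d_{k-m}=2\eta_{k-m}\big(\min(\bar Q_{k-m,k}w_k^+,\ \bar Q_{k-m,k}w_k^-)\big)\ge\tfrac23ce_k .
$$
In both cases,
$$
e_{k-m}\le\max(1/2,\ 1-2c/3,\ K/\bar K)\,e_k .
$$
Thus $e_p\le C\vartheta^{n-p}$, and (11) completes the proof. ∎

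### Proof of Theorem 2

Under (A3), $\mu$ is equivalent to Lebesgue measure, and $x\mapsto M(x,\cdot)$ is continuous in total variation by Scheffé's lemma. So $M(x,A)\to0$ as $\mu(A)\to0$, uniformly for $x$ in compact sets.

Let $(V,W)$ be a drift pair, and let $\rho'>\exp(-\liminf W)$. Choose $\theta\in(0,1)$ such that $e^{-\theta W}\le\rho'$ off a compact set. By Hölder's inequality,
$$
M(1_Ae^{\theta V})\le e^{\theta V}e^{-\theta W}M(\cdot,A)^{1-\theta}\le\rho'e^{\theta V}\qquad\text{if }\mu(A)\le\delta, \tag{13}
$$
for all small $\delta$. Thus $R_\delta(m)\le\mu(e^V)\rho'^{\,m-1}$, and $r\le\rho'$. This proves one inequality.

For the other, the case $r=1$ is covered by $V=W=0$. Otherwise let $r<\rho'<1$. Lemma 5 applies with $K=1$, $\bar K=1/\rho'$ and $q$ near $1$. For each $i\ge1$, apply it with $t=2^{-i}$ to the complement of a large ball, and call the resulting function $u^{(i)}$. Then $v=1+\sum_iu^{(i)}$ satisfies
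$$
\mu(v)\le2,\qquad Mv\le\rho'v+1,\qquad v(x)\to\infty\ \text{ as }|x|\to\infty . \tag{14}
$$
So $V=\log v$ and $W=-\log(\rho'+1/v)$ form a drift pair with $W\to\log(1/\rho')$.

If $r=0$, let $v^{(j)}$ satisfy (14) with $\rho_j=\exp(-4^j)$, and put
$$
V=\sum_{j\ge1}2^{-j}\log v^{(j)},\qquad W(x)=\min\Big(|x|,\ -\sum_{j\ge1}2^{-j}\log\big(\rho_j+1/v^{(j)}(x)\big)\Big).
$$
Hölder's inequality shows that this is a drift pair. In the second sum, the $j$th contribution is at least $-2^{-j}\log2$ everywhere and tends to $2^j$ at infinity. Hence $W\to\infty$. ∎

### Proofs for Section 4.4

Let $\Delta_k$ be $\eta_k^N$ minus its conditional mean given the past, with $\Delta_0=\eta_0^N-\mu$. Put $\bar Z_k=Z_k^N/Z_k$, which is determined by the particles before time $k$. For $f_k=\bar Q_{k,n}f_n$ and $p\le n$, the definition of the bootstrap filter gives
$$
\bar Z_n\eta_n^N(f_n)=\bar Z_p\eta_p^N(f_p)+\sum_{k=p+1}^n\bar Z_k\Delta_k(f_k). \tag{15}
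$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$ for independent centered variables and $1\le q\le2$. Applying it conditionally, and using Lemma 4 for the flow $(\mathbb E\eta_k^N)$, we get
$$
\|\Delta_k(u)\|_{L^q}\le CN^{-(1-1/q)}\qquad\text{if }|u|\le v\text{ for some }v\in\mathcal V_k . \tag{16}
$$
Below, $L=1+\lceil\log N/\log(1/\vartheta)\rceil$.

*Proof of Proposition 1.* We first show that the particles seldom gather in a small set. Put $\theta=K/\bar K$, and take $\varepsilon$ from Lemma 5 with $t=(1-\theta)/4$. Let $\mu_n(B)\le\varepsilon$, and apply that lemma with $B_n=B$ and the other sets empty. Then
$$
\eta_0^N(u_0)\le t+\Delta_0(u_0),\qquad\eta_{k+1}^N(u_{k+1})\le\theta\eta_k^N(u_k)+t+\Delta_{k+1}(u_{k+1}).
$$
Hence $\eta_n^N(B)\le1/4+\sum_{k\le n}\theta^{n-k}\Delta_k(u_k)$. By (16), $\mathbb P(\eta_n^N(B)>1/2)\le CN^{1-q}$. With the last assertion of Theorem 4, this gives $c>0$ such that
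$$
\mathbb P(\eta_p^N(h_{p,n})<c)\le CN^{1-q}\qquad(p\le n). \tag{17}
$$

Let $s=(n-L)^+$, and let $\Omega$ be the event
$$
\min_{s\le p\le n}\eta_p^N(h_{p,n})\ge c,\qquad\sum_{k=s+1}^n|\Delta_k(h_{k,n})|\le c/2 .
$$
By (16) and (17),
$$
\mathbb P(\Omega^c)\le CL^qN^{1-q}\le CN^{-(1-1/q)}.
$$
On $\Omega$, apply (15) with $f_n=1$ and with $p$ maximizing $\bar Z_p$ over $[s,n]$. This gives $\bar Z_n\ge(c/2)\max_{s\le p\le n}\bar Z_p$. Applying (15) again, with $f_k=w_k$ and $p=s$, we obtain on $\Omega$
$$
|\eta_n^N(\varphi)-\eta_n(\varphi)|\le\frac2c\Big(|\eta_s^N(w_s)|+\sum_{k=s+1}^n|\Delta_k(w_k)|\Big).
$$
By Theorem 4 and (16), the sum has expectation at most $CN^{-(1-1/q)}$. If $s>0$, Lemma 4 gives $\mathbb E|\eta_s^N(w_s)|\le C\vartheta^L\le C/N$. If $s=0$, then $\eta_0^N(w_0)=\Delta_0(w_0)$ and (16) applies. Off $\Omega$ the error is at most $1$. ∎

*Proof of Proposition 2.* Take $q=2$. Let $m_p=\max_{j\le p}\mathbb E\bar Z_j^2$ and $\nu_p=\mathbb E[\bar Z_p^2\eta_p^N]/m_p$. For $u\ge0$,
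$$
\mathbb E[\bar Z_{p+1}^2\eta_{p+1}^N(u)]=\lambda_p^{-2}\,\mathbb E[\bar Z_p^2\,\eta_p^N(G_p)\,\eta_p^N(G_pM_{p+1}u)]\le K^2\,\mathbb E[\bar Z_p^2\eta_p^N(M_{p+1}u)].
$$
So $(\nu_p)$ is a flow, and $\nu_p(h_{p,n}^2)\le C$ by Lemma 4 and Theorem 4.

By (15), $\bar Z_n-1=\sum_{p<n}\bar Z_p\Delta_p(h_{p,n})$, a sum of martingale differences. Therefore
$$
\mathbb E\bar Z_n^2\le1+\frac1N\sum_{p<n}m_p\,\nu_p(h_{p,n}^2)\le1+\frac CN\sum_{p<n}m_p .
$$
Induction gives $m_n\le(1+C/N)^n$. ∎

*Proof of Proposition 3.* Take $v$ as in (14), with $\bar K\rho'<1$. Apply (13) to the associated drift pair, with a constant between $\rho'$ and $1/\bar K$. After decreasing $\delta$, summation over the values of $\tau_p$ shows that every member of $\mathcal V_p$ is at most $Cv$. Theorem 4 therefore holds with this single function $v$.

We use an auxiliary particle filter [Pitt and Shephard (1999)] weighted by $v$ and started at time $s$. Put $\Gamma_s^-=\mu$. At time $k\ge s$, draw $\xi_k^1,\dots,\xi_k^N$ independently from $v\Gamma_k^-/\Gamma_k^-(v)$, and set
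$$
\Gamma_k=\frac{\Gamma_k^-(v)}N\sum_{i=1}^N\frac{\delta_{\xi_k^i}}{v(\xi_k^i)},\qquad\Gamma_{k+1}^-=\Gamma_k(G_kM(\cdot)).
$$
The estimate is $\Gamma_n(\varphi)/\Gamma_n(1)$.

In the analysis, $\gamma_k$, $\bar Q_k$ and $w_k$ refer to the model defining $\eta_n^{(s)}$. Put $\bar\Gamma_k=\Gamma_k/\gamma_k(1)$. For $f_k=\bar Q_{k,n}f_n$, the sequence $\bar\Gamma_k(f_k)$ is a martingale with mean $\mu(f_s)$. Since $\Gamma_k(v)=\Gamma_k^-(v)$, its increment at time $k$ has conditional variance at most $N^{-1}\bar\Gamma_k(v)^2\sup(f_k/v)^2$.

Let $x_n=\max_{s\le k\le n}\|\bar\Gamma_k(v)\|_{L^2}$. Theorem 4 gives
$$
\|\bar\Gamma_n(1)-1\|_{L^2}^2\le\frac{C(n-s+1)x_n^2}N,\qquad\|\bar\Gamma_n(w_n)\|_{L^2}^2\le\frac{Cx_n^2}N . \tag{18}
$$
By (14), $\bar\Gamma_s(v)\le2$ and
$$
\bar\Gamma_{k+1}(v)\le K\rho'\,\bar\Gamma_k(v)+K\bar\Gamma_k(1).
$$
For large $N$ and $n-s\le2L$, induction now gives $x_n\le2K/(1-K\rho')$ and $\|\bar\Gamma_n(1)\|_{L^2}\le2$. By (18), $\mathbb P(\bar\Gamma_n(1)<1/2)\le CL/N$, and the estimate is within $CN^{-1/2}$ of $\eta_n^{(s)}(\varphi)$ in $L^1$.

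Start a new copy at every multiple of $L$, run each for $2L$ steps, and report from the oldest running copy. This copy has $s=0$ or $n-s\ge L$, so (4) adds at most $C/N$ to the error. The budget is $2N$, which affects only the constant. ∎

### Proof of Corollary 1

By Theorem 2, statement 1 is equivalent to $r=0$. If $r=0$, statements 2–4 follow from Theorem 1(b), statement 5 from Theorem 4 and Lemma 4 with $q=2$, and statement 6 from Proposition 2.

Suppose $r>0$ and take $K>1/r$. Statements 2–4 fail by Theorem 1(a).

For statement 5, apply Theorem 3 with $\beta=3/4$ and $\varphi=1_A$. By the Cauchy–Schwarz inequality,
$$
\Big|\frac{d\,\eta_n^\kappa(A)}{d\log\kappa}\Big|=\Big|\sum_{p<n}\eta_p^\kappa(1_{B_p}w_p)\Big|\le\sqrt m\,\sigma_n(1_A).
$$
By (3), $\eta_n^\kappa(A)$ changes by at least $c/2$ over an interval of $\log\kappa$ of length $O(m^{-3/4})$. So the asymptotic variances are unbounded.

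For statement 6, take the sets of Lemma 1 with $s=0$ and $K\rho>1$. Put $n=m+1$, and let $G_k$ equal $K$ on $A_k$ and $1$ elsewhere. Then $Z_n\ge(K\rho)^m\ge2$ for large $m$, while $Z_n^N=1$ unless a particle visits some $A_k$ at time $k$. Until the first such visit the system evolves as if $G\equiv1$, so a visit has probability at most $Nne^{-m^\beta}$. Since $\mathbb EZ_n^N=Z_n$, the Cauchy–Schwarz inequality gives
$$
\mathbb E[(Z_n^N/Z_n)^2]\ge\frac{e^{m^\beta}}{4Nn}.
$$
With $N=n$, this contradicts statement 6. ∎
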